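\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\cB}{\mathcal{B}}

\title{A short proof of revenue ordering under the\\ perception-adjusted Luce model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the perception-adjusted Luce model (PALM) of \citet{est2018}, a consumer inspects the offered products one perception level at a time. \citet{bst2026} proved that a continuous refinement of the assortment problem under this model has an optimum made of complete revenue tiers. This settled the conjecture of \citet{flores2019} that some optimal assortment is revenue-ordered by level. We give a shorter proof of their theorem in full generality. An exact formula for the effect of changing one product's utility assigns a revenue threshold to each level. At an optimum, products below their threshold are absent, and a telescoping sum shows that any other product can be raised to its full utility without loss. The proof needs no second-order analysis and no cases on the number of levels in use, and it gives a formula for the thresholds.
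\end{abstract}

\section{Introduction}

A basic task in revenue management is to select the set of products that earns the most from a customer whose choices follow a given model. Under the Luce, or multinomial logit (MNL), model the answer is to offer every product whose revenue reaches a certain threshold \citep{talluri2004}. The reason is simple: adding a product moves the expected revenue towards the revenue of that product.

Like every random utility model (RUM), the MNL cannot describe a market in which a new product raises the sales of an old one, or in which a larger selection leads to fewer purchases. The \emph{perception-adjusted Luce model} (PALM) of \citet{est2018} allows both effects by sorting the products into levels that are inspected in turn. A single threshold is then no longer enough. \citet{flores2019} showed that one threshold per level suffices for two levels, and conjectured the same for any number. \citet{bst2026} confirmed this through a stronger theorem: such an assortment stays optimal even when the firm may offer any fraction of each product's utility.

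This paper gives a short, self-contained proof of that theorem, modeled on the MNL argument.

\subsection{Related literature}

\paragraph{Related results: random utility models.}
Revenue ordering does not extend from the MNL to mixtures of MNL models, where the assortment problem is NP-hard already for two customer classes \citep{rusmevichientong2014}. The \emph{refined} problem, in which utilities can be lowered continuously, is due to \citet{bfg2021}. They showed that refinement gains nothing under the MNL but can raise revenue under such mixtures.

\paragraph{Related results: the PALM.}
For two levels, \citet{flores2019} improve an assortment that skips some products either by adding the skipped products or by removing those below them. To our knowledge, the only earlier proof for arbitrarily many levels is that of \citet{bst2026}. It works with the total utility of each level and rests on three lemmas. Their Lemma~3.2 is a scaling inequality that signs the derivative in the outside utility. Their Lemma~3.3 derives first-order inequalities and strict positivity of certain margins. Their Lemma~3.4, the longest, computes the second derivative at a fractional stationary point and proves it positive by a case analysis on its coefficients. Optima with zero revenue or a single level in use are handled separately.

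We owe to that paper the idea of attacking the conjecture through the refined problem, the use of continuation values and reach-weighted margins, and the first-order inequality \eqref{eq:level}, which we prove again in a few lines. Our Lemma~\ref{lem:difference} is an instance of the performance difference identity for Markov decision processes \citep{kakade2002}, and is also proved here. The new step is Proposition~\ref{prop:raise}, which replaces the curvature computation by one telescoping sum. Since it covers increases of any size, a weak inequality is all we need, and the strict positivity arguments and their exceptional cases drop out. The scaling inequality is not needed either.

\subsection{Paper outline and proof strategy}

Section~\ref{sec:model} defines the traditional and refined problems. Section~\ref{sec:proof} proves the theorem, keeping one variable per product. Each product $g$ has a margin $m_g$, which is compared with a single number $W$. At an optimum, lowering a utility slightly shows that every offered product has $m_g\ge W$. These inequalities in turn imply that raising the utility of any product with $m_g\ge W$ does no harm. So an optimum of largest total utility offers exactly the products with $m_g\ge W$, each in full. Section~\ref{sec:conclusion} concludes.

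\section{Assortment Optimization under the PALM}\label{sec:model}

\subsection{The traditional problem}

A finite nonempty set $X$ of products is divided into levels $X_1,\dots,X_k$. Product $g$ carries a utility $u_g>0$ and a revenue $r_g\ge0$, and the outside option has utility $z\ge0$. A \emph{decision} is a vector $v\in\prod_{g\in X}[0,u_g]$ of offered utilities. An assortment $S\subseteq X$ corresponds to the decision $u^S$ that equals $u_g$ on $S$ and $0$ elsewhere. For a decision $v$, put
\begin{equation}\label{eq:notation}
 x_i=\sum_{g\in X_i}v_g,\qquad
 D=z+\sum_{i=1}^k x_i,\qquad
 q_i=\frac{x_i}{D},\qquad
 c_i=\prod_{\ell<i}(1-q_\ell).
\end{equation}

\begin{definition}[PALM]
The consumer starts at level $1$. At level $i$ she buys $g\in X_i$ with probability $v_g/D$, and with the remaining probability $1-q_i$ she goes on. If she passes level $k$, she buys nothing.
\end{definition}

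Level $i$ is reached with probability $c_i$, so the expected revenue is
\begin{equation}\label{eq:R}
 R(v)=\sum_{i=1}^k c_i\sum_{g\in X_i}\frac{v_g}{D}\,r_g,
\end{equation}
with $R(0)=0$ also when $z=0$. The \emph{traditional problem} is to maximize $R(u^S)$ over $S\subseteq X$.

\begin{definition}[Revenue-ordered by level]
We call $S$ \emph{revenue-ordered by level} if there are real numbers $\tau_1,\dots,\tau_k$ with $S\cap X_i=\{g\in X_i:r_g\ge\tau_i\}$ for all $i$. These sets may be empty.
\end{definition}

\subsection{The refined problem}

The \emph{refined problem} is to maximize $R$ over all decisions. \citet{bst2026} state it in terms of the level totals $x=(x_1,\dots,x_k)$, as follows. Let $U_i=\sum_{g\in X_i}u_g$. For $x_i\in[0,U_i]$, let $A_i(x_i)$ be the largest value of $\sum_{g\in X_i}v_gr_g$ among decisions with total $x_i$ at level $i$; it is reached by filling the products in order of decreasing revenue. Their problem is
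\begin{equation}\label{eq:refined}
 \max_{x\in\prod_i[0,U_i]}\Rev(z,x),\qquad\text{where}\quad
 \Rev(z,x)=\sum_{i=1}^k c_i\,\frac{A_i(x_i)}{D},\quad \Rev(z,0)=0.
\end{equation}
The breakpoints of $A_i$, together with $0$ and $U_i$, form the set
\[
 \cB_i=\Bigl\{\sum_{g\in X_i:\,r_g\ge\tau}u_g\;:\;\tau\in\mathbb R\Bigr\},
\]
and $x$ is called \emph{utility-integral} if $x_i\in\cB_i$ for all $i$.

\subsection{From revenue ordering to utility-integrality}

\begin{proposition}\label{prop:link}
Suppose that $S$ is revenue-ordered by level and $u^S$ maximizes $R$ over all decisions. Then $S$ solves the traditional problem, and the level totals of $u^S$ form a utility-integral optimum of \eqref{eq:refined}.
\end{proposition}

\begin{proof}
Every assortment is a decision, which gives the first claim. Since $D$ and the $c_i\ge0$ depend only on $x$, the value $\Rev(z,x)$ is the maximum of $R$ over decisions with level totals $x$. Hence the totals of $u^S$ solve \eqref{eq:refined}. They lie in the sets $\cB_i$ by definition.
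\end{proof}

\section{Utility-Integrality of the Refined Problem}\label{sec:proof}

The second sentence of the next theorem consists of Theorem~3.1 of \citet{bst2026} and the conjecture of \citet{flores2019}.

\begin{theorem}\label{thm:main}
For all $k\ge1$ and $z\ge0$, there is an assortment $S$, revenue-ordered by level, such that $u^S$ maximizes $R$ over all decisions. Consequently, problem \eqref{eq:refined} has a utility-integral optimum, and the traditional problem has an optimum of the same value that is revenue-ordered by level.
\end{theorem}

Subsection~\ref{ss:one} studies changes to a single product, and Subsection~\ref{ss:main} deduces the theorem.

\subsection{Changing the utility of one product}\label{ss:one}

Throughout this subsection $z>0$, so $\sum_iq_i<1$ and every $c_i$ is positive. Given a decision $v$, the expected revenue $V_i$ from a consumer who has reached level $i$ satisfies
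\begin{equation}\label{eq:V}
 V_{k+1}=0,\qquad V_i=\sum_{g\in X_i}\frac{v_g}{D}\,r_g+(1-q_i)V_{i+1},\qquad V_1=R(v).
\end{equation}
Define the \emph{margins} and their weighted sums by
\begin{equation}\label{eq:margins}
 m_g=c_i(r_g-V_{i+1})\quad(g\in X_i),\qquad
 w_i=\sum_{g\in X_i}\frac{v_g}{D}\,m_g,\qquad
 W=\sum_{i=1}^k w_i.
\end{equation}
Primes mark the quantities of a second decision $v'$, and $e_g$ is the unit vector of product $g$.

\begin{lemma}\label{lem:difference}
Let $g\in X_j$, and let $v$ and $v'=v+\epsilon e_g$ be decisions, with $\epsilon$ of either sign. Put $s=\epsilon/D'$ and $\rho_i=c_i'/c_i$. Then
\begin{equation}\label{eq:difference}
 R(v')-R(v)=s\Bigl(\rho_jm_g-\sum_{i=1}^k\rho_iw_i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the recursions \eqref{eq:V} for $v'$ and $v$ gives
\[
 (V_i'-V_i)-(1-q_i')(V_{i+1}'-V_{i+1})
 =\sum_{h\in X_i}\Bigl(\frac{v_h'}{D'}-\frac{v_h}{D}\Bigr)(r_h-V_{i+1}).
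\]
Multiply by $c_i'=\rho_ic_i$ and sum over $i$. Since $c_i'(1-q_i')=c_{i+1}'$, the left side telescopes to $V_1'-V_1$. Since $D'=D+\epsilon$, we have
\begin{equation}\label{eq:shares}
 \frac{v_h'}{D'}-\frac{v_h}{D}=s\Bigl(\mathbf 1_{h=g}-\frac{v_h}{D}\Bigr),
\end{equation}
so the right side sums to the right side of \eqref{eq:difference}.
\end{proof}

We apply this formula twice, first to lower a utility and then to raise one.

\begin{lemma}\label{lem:lower}
Let $v$ be a local maximizer of $R$. Then $m_g\ge W$ whenever $v_g>0$, and
\begin{equation}\label{eq:level}
 w_i\ge q_iW\ge0\qquad(i=1,\dots,k).
\end{equation}
\end{lemma}

\begin{proof}
If $v_g>0$, every small $\epsilon<0$ is allowed in \eqref{eq:difference}. Then $s<0$, so the bracket is nonnegative. As $\epsilon\to0$, all $\rho_i$ tend to $1$, and we get $m_g\ge W$. Multiplying by $v_g/D$ and summing over level $i$ gives $w_i\ge q_iW$. Summing over the levels gives $(1-\sum_iq_i)W\ge0$, so $W\ge0$.
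\end{proof}

\begin{proposition}\label{prop:raise}
Let $v$ be a local maximizer of $R$, and let $g$ satisfy $m_g\ge W$. Then $R(v+\epsilon e_g)\ge R(v)$ whenever $0<\epsilon\le u_g-v_g$.
\end{proposition}

\begin{proof}
Let $g\in X_j$ and use the notation of Lemma~\ref{lem:difference}, where now $0<s<1$. By \eqref{eq:difference}, it is enough to show that
\begin{equation}\label{eq:goal}
 \sum_{i=1}^k\rho_iw_i\le\rho_jW.
\end{equation}
By \eqref{eq:shares}, $q_i'=(1-s)q_i$ for $i\ne j$, and $1-q_j'=(1-s)(1-q_j)$. Therefore
\begin{equation}\label{eq:rho}
 \rho_{i+1}=\Bigl(1+\frac{sq_i}{1-q_i}\Bigr)\rho_i\quad(i\ne j),
 \qquad \rho_{j+1}=(1-s)\rho_j.
\end{equation}
In particular $\rho_1\le\dots\le\rho_j$. As all $w_i\ge0$, this gives
\begin{equation}\label{eq:head}
 \sum_{i\le j}\rho_iw_i\le\rho_j\sum_{i\le j}w_i.
\end{equation}

For the later levels, let $W_i=w_i+\dots+w_k$, with $W_{k+1}=0$. From \eqref{eq:level} we get $w_i\ge q_iW\ge q_i(w_i+W_{i+1})$, and hence $q_iW_{i+1}/(1-q_i)\le w_i$. So for $i>j$, \eqref{eq:rho} yields
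\begin{equation}\label{eq:step}
 \rho_{i+1}W_{i+1}\le\rho_i(W_{i+1}+sw_i)=\rho_iW_i-(1-s)\rho_iw_i.
\end{equation}
Summing over $i>j$, we obtain
\[
 (1-s)\sum_{i>j}\rho_iw_i\le\rho_{j+1}W_{j+1}=(1-s)\rho_j\sum_{i>j}w_i.
\]
Dividing by $1-s$ and adding \eqref{eq:head} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:link}, only the first sentence needs proof.

Let $z=0$. No decision earns more than $r_{\max}=\max_g r_g$, because the consumer buys at most one product. Choose a level containing a product of revenue $r_{\max}$, and let $S$ consist of all products of that revenue in that level. The consumer then buys with probability one, so $R(u^S)=r_{\max}$.

Let $z>0$. Then $R$ is continuous on the compact set of decisions, so its maximizers form a nonempty compact set. Choose a maximizer $v$ with $\sum_gv_g$ as large as possible. If $m_g<W$, then $v_g=0$ by Lemma~\ref{lem:lower}. If $m_g\ge W$, then $v_g=u_g$, since otherwise Proposition~\ref{prop:raise} would give a maximizer of larger total utility. Thus $v=u^S$ for $S=\{g:m_g\ge W\}$. By \eqref{eq:margins},
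\begin{equation}\label{eq:threshold}
 S\cap X_i=\Bigl\{g\in X_i:\ r_g\ge V_{i+1}+\frac{W}{c_i}\Bigr\}\qquad(i=1,\dots,k),
\end{equation}
so $S$ is revenue-ordered by level.
\end{proof}

\begin{remark}[Local maximizers]
The same inequalities recover Proposition~3.5 of \citet{bst2026}, which the proof above does not need: for $z>0$, a local maximizer $x$ of $\Rev(z,\cdot)$ with positive value and at least two positive coordinates is utility-integral.

Take a decision $v$ with totals $x$ and $R(v)=\Rev(z,x)$. It is a local maximizer of $R$. By \eqref{eq:V}, $\sum_iw_i/c_i=\sum_i(V_i-V_{i+1})=R(v)>0$, so \eqref{eq:level} gives $W>0$ and $w_i>0$ whenever $x_i>0$. Suppose $x_j>0$ and some $g\in X_j$ has $m_g\ge W$ and $v_g<u_g$. Pick $i\ne j$ with $x_i>0$. If $i<j$, then $\rho_i<\rho_j$ and \eqref{eq:head} is strict. If $i>j$, then $W>W_i$ and \eqref{eq:step} is strict. Either way every increase of $v_g$ raises $R$, a contradiction. Together with Lemma~\ref{lem:lower}, this shows that each level in use offers exactly its products with $m_g\ge W$, in full.
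\end{remark}

\section{Concluding remarks and future research}\label{sec:conclusion}

The theorem of \citet{bst2026} follows from one revenue difference formula, applied once in each direction. As they observe, it makes the assortment problem polynomial-time solvable for fixed $k$: at most $\prod_i(|X_i|+1)$ assortments have to be compared.

The proof also describes the thresholds. In \eqref{eq:threshold}, a product of level $i$ has to cover two costs. The first, $V_{i+1}$, is the revenue given up when a consumer stops at that level. The second, $W/c_i$, accounts for enlarging the denominator shared by all levels, and it is higher for levels that fewer consumers reach. For $k=1$ the threshold is the optimal revenue itself, which is the familiar MNL rule.

These thresholds are evaluated at the optimum, so \eqref{eq:threshold} is a fixed-point condition and not yet an algorithm. We leave open whether it can be used to solve the problem in polynomial time when $k$ is part of the input.

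\end{document}
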